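\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dz}{\,\mathrm{d}z}
\newcommand{\SPL}{\texttt{MA-SPL}}

\title{A One-Potential Analysis of Policy Learning\\ for Multi-Agent Online Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Zhang et al.\ (NeurIPS 2025) on multi-agent online coordination. The theorem bounds the dynamic approximate regret of their algorithm \SPL{} by $\mathcal{O}(\sqrt{P_TT/(1-\tau)})$, where $P_T$ measures the movement of the optimal solutions and $1-\tau$ is the spectral gap of the network. It covers submodular objectives of curvature $c$, with ratio $1-c/e$, as well as $\alpha$-weakly DR-submodular and $(\gamma,\beta)$-weakly submodular objectives. We keep the algorithm, the assumptions and all three ratios. The original analysis first shows that the agents approximately agree and then carries this estimate through the regret. Our proof needs no such estimate. Disagreement raises the regret of a round at most linearly, while averaging lowers a single potential by a multiple of its square, so completing the square eliminates it. The three ratios come from one integration.
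\end{abstract}

\section{Introduction}

In target tracking~\cite{xu}, sensor placement~\cite{krause} and task assignment~\cite{qu}, several agents each choose an action and are rewarded as a team. In the multi-agent online coordination (MA-OC) problem, the reward changes from round to round, an agent can evaluate only its own actions, and messages travel only between neighbors in a graph. The reward often has diminishing returns, either exactly or approximately~\cite{hashemi}.

Zhang et al.~\cite{source} introduced the algorithm \SPL{} for this problem. Each agent stores a copy of the whole team's policy, averages it with its neighbors' copies, and takes a gradient step on its own part. Their main result~\cite[Theorem 4]{source} is a dynamic regret bound of $\mathcal{O}(\sqrt{P_TT/(1-\tau)})$ for three classes of objectives, including the optimal ratio $1-c/e$ in the submodular case.

The convergence analysis takes ten lemmas~\cite[Appendix G]{source}. It unrolls the updates from the first round, bounds the disagreement between the copies through powers of the weight matrix, and inserts this bound into several error terms. Yet the theorem itself makes no claim about agreement. This suggests a first question.
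\begin{center}
\textbf{Q1:} \emph{Can the regret be bounded without first proving that the agents approximately agree?}
\end{center}
The approximation ratios also require several arguments~\cite[Appendix F]{source}. There is one computation for each weakly submodular class, followed by a reduction of the curvature case to an auxiliary set function and its extension. Hence we also ask:
\begin{center}
\textbf{Q2:} \emph{Can one computation produce all three ratios?}
\end{center}

We answer both questions affirmatively. Our potential is the total squared distance from \emph{all} the stored copies to the current optimum. If the copies are at distance $\delta$ from their mean, averaging gives a credit of $(1-\tau)\delta^2$ in this potential. On the same scale, the errors caused by disagreement cost $\mathcal{O}(\eta\delta)$, where $\eta$ is the step size. The net cost is $\mathcal{O}(\eta^2/(1-\tau))$ \emph{for every value of $\delta$}, so $\delta$ never has to be estimated.

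Our contributions are as follows.
\begin{itemize}
\item We prove the regret theorem for the unmodified \SPL{} algorithm by adding two one-round inequalities and telescoping (Theorem~\ref{thm:main}). The constants are explicit, and the environment may react to earlier rounds. The argument also avoids a step of the original proof that fails as written (Remark~\ref{rem:copies}).
\item We express the three classes by one first-order inequality, in which curvature appears as a linear term (Theorem~\ref{thm:ext}). Integrating it once gives all three ratios (Theorem~\ref{thm:sur}).
\end{itemize}
Appendices~\ref{app:ext}--\ref{app:main} contain the complete proof. They use only elementary calculus, probability and Euclidean geometry, and invoke no result of~\cite{source} or of any other paper.

\medskip\noindent\textbf{Related Work.} Appendix~\ref{app:lit} reviews the literature and credits the ideas that we reuse. Table~\ref{tab:cmp} compares the two proofs.

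\begin{table}[t]
\centering\small
\caption{Two proofs of the regret bound for \SPL. Numbers in the middle column refer to~\cite{source}.}\label{tab:cmp}
\smallskip
\begin{tabular}{lll}
\toprule
Task & Zhang et al.~\cite{source} & This paper\\
\midrule
Surrogate inequality & Theorems 7--10, Lemma 1 & one integration\\
Lipschitz gradient & Hessian and matrix norms, Lemmas 3--5 & derivative formula used twice\\
Bounding the disagreement & unrolled recursion, Lemmas 7--8 & not needed\\
Bounding the regret & nested decompositions, Lemmas 9--11 & one potential\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

We use the model of~\cite{source}. There are $n$ agents, placed at the vertices of an undirected graph $G$. Agent $i$ has a finite nonempty action set $\V_i$. These sets are disjoint, their union is $\V$, and $\kappa\triangleq|\V|$. A subset of $\V$ is \emph{feasible} if it has at most one element in each $\V_i$.

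In round $t\in[T]$, every agent $i$ picks $a_i(t)\in\V_i$, and the team earns $f_t(\{a_1(t),\dots,a_n(t)\})$. Agent $i$ may then query the marginal gains of its own actions under $f_t$ and communicate with its neighbors. Let $A_t^*$ be a feasible set maximizing $f_t$. We allow $f_t$ and $A_t^*$ to depend on earlier rounds, but not on the random draws of round $t$. A sequence fixed in advance is a special case.

\medskip\noindent\textbf{Dynamic $\rho$-Regret.} The regret and the path length of the maximizers are
\[
R_\rho^*(T)\triangleq\sum_{t=1}^T r_t,\qquad
r_t\triangleq\rho f_t(A_t^*)-f_t(\{a_1(t),\dots,a_n(t)\}),\qquad
P_T\triangleq\sum_{t=2}^T|A_t^*\triangle A_{t-1}^*|.
\]

\section{Preliminaries}

\textbf{Notations.} Write $f(S|A)\triangleq f(S\cup A)-f(A)$ and $f(v|A)\triangleq f(\{v\}|A)$. The indicator vector of $S$ is $\one_S$, and $y(S)\triangleq\sum_{v\in S}y_v$ for $y\in\R^\V$. The coordinates in $\V_i$ form \emph{block} $i$. For both vectors and matrices, the inner product, the Euclidean norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ are taken entrywise.

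\medskip\noindent\textbf{Monotonicity.} Every objective $f:2^\V\to\R_+$ satisfies $f(\emptyset)=0$ and $0\le f(v|A)\le M$ for all $v$ and $A$. As in~\cite{source}, $\mathcal{O}(\cdot)$ hides the dependence on $n$, $\kappa$ and $M$.

\medskip\noindent\textbf{Classes of Objectives.} All the $f_t$ belong to one of the following classes, with common parameters. The conditions are required for all $A\subseteq B\subseteq\V$ and $v\notin B$.
\begin{itemize}
\item[\textbf{(a)}] \emph{Submodular with curvature at most $c\in[0,1]$:} $f(v|A)\ge f(v|B)\ge(1-c)f(\{v\})$.
\item[\textbf{(b)}] \emph{$\alpha$-weakly DR-submodular, $0<\alpha\le1$:} $f(v|A)\ge\alpha f(v|B)$.
\item[\textbf{(c)}] \emph{$(\gamma,\beta)$-weakly submodular~\cite{das,thiery}, $0<\gamma\le1\le\beta$:}
\[
\sum_{u\in B\setminus A}f(u|A)\ge\gamma f(B|A)\qquad\text{and}\qquad
\sum_{u\in B\setminus A}f(u|B\setminus\{u\})\le\beta f(B|A).
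\]
\end{itemize}
To treat the classes together, define numbers $\mu,\lambda,\rho$ and a vector $\ell\in\R^\V$ as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Class & $\mu$ & $\lambda$ & $\ell_v$ & Ratio $\rho$\\
\midrule
(a) & $1$ & $1$ & $f(v|\V\setminus\{v\})$ & $1-c/e$\\
(b) & $\alpha$ & $\alpha$ & $0$ & $1-e^{-\alpha}$\\
(c) & $\gamma^2$ & $\gamma^2+\beta(1-\gamma)$ & $0$ & $\gamma^2(1-e^{-\lambda})/\lambda$\\
\bottomrule
\end{tabular}
\end{center}

\section{Policy-based Continuous Relaxation}

Throughout this section and Section~\ref{sec:sur}, $f$ is a fixed objective in one of the three classes.

\subsection{The Extension}

Let $\K\triangleq\{x\in\R_+^\V: x(\V_i)\le1\text{ for all }i\}$ be the set of team policies.

\begin{definition}[\cite{source}]
For $x\in\K$, write $A\sim x$ if, independently for each $i$, the set $A\cap\V_i$ equals $\{v\}$ with probability $x_v$ for $v\in\V_i$, and is empty otherwise. The policy-based continuous extension of $f$ is the polynomial $F(x)\triangleq\E_{A\sim x}f(A)$.
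\end{definition}

\subsection{Properties of the Extension}

\begin{theorem}[Proof in Appendix~\ref{app:ext}]\label{thm:ext}
Let $x\in\K$ and let $S$ be feasible.

\textbf{1):} For $v\in\V_i$, we have $\partial_vF(x)=\E_{A\sim x}f(v|A\setminus\V_i)\in[0,M]$.

\textbf{2):} $F$ and each $\partial_vF$ are $M$-Lipschitz on $\K$ with respect to $\|\cdot\|_1$.

\textbf{3):} $\langle\nabla F(x),\one_S\rangle\ge\mu f(S)-\lambda F(x)+\langle\ell,x\rangle$.
\end{theorem}

\begin{remark}
Part 1), and part 3) for classes (b) and (c), appear in~\cite[Theorem 1]{source}. Carrying the term $\langle\ell,x\rangle$ lets class (a) pass through the same argument.
\end{remark}

\section{Multi-Agent Policy Learning}

\subsection{The Surrogate Gradient}\label{sec:sur}

Put $w(z)\triangleq e^{\lambda(z-1)}$ and $\bar w\triangleq\int_0^1w(z)\dz=(1-e^{-\lambda})/\lambda\le1$. In our notation, all three surrogate gradients of~\cite{source} read
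\[
g(x)\triangleq\int_0^1w(z)\nabla F(zx)\dz+\frac{\ell}{e}.
\]

\begin{theorem}[Proof in Appendix~\ref{app:sur}]\label{thm:sur}
For every $x\in\K$ and every feasible $S$,
\[
\langle g(x),\one_S-x\rangle\ge\rho f(S)-F(x).
\]
\end{theorem}

\begin{remark}
At a stationary point of the surrogate, the left side is at most zero, so $F(x)\ge\rho f(S)$. This recovers the three parts of~\cite[Theorem 3]{source}.
\end{remark}

\subsection{Policy Learning via the Surrogate Gradient}

\begin{assumption}\label{ass}
The weight matrix $W\in\R_+^{n\times n}$ is symmetric and doubly stochastic, and its nonzero off-diagonal entries lie on edges of $G$. Its second largest eigenvalue modulus $\tau$ is less than $1$. (If $n=1$, set $\tau=0$.)
\end{assumption}

Agent $i$ stores a copy $x_t^i\in\K$ of the team policy. Let $X_t\in\K^n$ be the $n\times\kappa$ matrix with these rows, and let $\ell_t$ be the vector $\ell$ associated with $f_t$.

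\medskip\noindent\textbf{Algorithm \SPL{}~\cite[Algorithm 1]{source}.} Initially, $x_1^i$ is uniform on block $i$ and zero elsewhere. Round $t$ has three stages.
\begin{enumerate}
\item \emph{Action sampling.} Agent $i$ rescales block $i$ of $x_t^i$ to have sum $1$ and draws $a_i(t)$ from it. If the block is zero, any distribution may be used.
\item \emph{Gradient estimation.} Agent $i$ draws $z_i\in[0,1]$ with density $w/\bar w$ and then $B_i\sim z_ix_t^i$. It forms row $i$ of a matrix $D_t$ by
\[
(D_t)_{iv}\triangleq\bar w\,f_t(v|B_i\setminus\V_i)+\ell_{t,v}/e\quad(v\in\V_i),\qquad (D_t)_{iv}\triangleq0\quad(v\notin\V_i).
\]
\item \emph{Policy update.} $X_{t+1}\triangleq\Pi(WX_t+\eta_tD_t)$, where $\Pi$ is the Euclidean projection onto $\K^n$.
\end{enumerate}
The set $\K^n$ is a product of simplices and contains $WX_t$, so in row $i$ the projection changes only block $i$. Stage 3 is therefore exactly Lines 17--19 of the original algorithm.

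\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that the objectives belong to class (a), (b) or (c), with the corresponding ratio $\rho$. For any deterministic step sizes $\eta_1\ge\dots\ge\eta_T>0$, \SPL{} satisfies
\begin{equation}\label{eq:main}
\E R_\rho^*(T)\le\frac{n(2n+\E P_T)}{2\eta_T}+\frac{5n\kappa M^2}{1-\tau}\sum_{t=1}^T\eta_t .
\end{equation}
In particular, if $P\ge\max\{1,\E P_T\}$, then a constant step $\eta=\Theta\big(\sqrt{(1-\tau)P/T}\big)$ gives
\[
\E R_\rho^*(T)\le\mathcal{O}\left(\sqrt{\frac{PT}{1-\tau}}\right).
\]
\end{theorem}

\begin{remark}
For a fixed sequence of objectives and $P=\max\{1,P_T\}$, this is~\cite[Theorem 4]{source}. The maximum with $1$ is implicit there and cannot be dropped. Indeed, one agent with two actions of constant additive values $1$ and $2$ has $P_T=0$ and $\rho=1$, but expected regret at least $1/2$.
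\end{remark}

\begin{remark}
The best constant step in~\eqref{eq:main} gives $nM\sqrt{10\kappa(2n+\E P_T)T/(1-\tau)}$. Optimizing the explicit bound of~\cite[Lemma 11]{source} gives a leading factor $n^{5/4}$ in place of $n$, so the shorter proof loses nothing in the order of the tuned bound.
\end{remark}

\section{Conclusion}

The guarantee of \SPL{} follows from one inequality about the objective and one potential for the network. The inequality, integrated along a ray, gives the approximation ratio. The potential pays for the agents' disagreement in the round in which it occurs, which makes a separate consensus analysis unnecessary.

\appendix

\section{Literature Review}\label{app:lit}

\subsection{Submodular and Weakly Submodular Maximization}

The ratio $1-c/e$ and the use of the vector $\ell$ are due to Sviridenko, Vondr\'ak and Ward~\cite{svw}; see also~\cite{feldman,harvey}. Under matroid constraints, the ratios for classes (b) and (c) were obtained by Lu et al.~\cite{lu} and by Thiery and Ward~\cite{thiery}. Our exchange argument for class (c) follows~\cite{thiery,source}. The exponentially weighted gradient and its analysis by an integrating factor come from~\cite{boost}, which builds on non-oblivious local search~\cite{filmus}. They were adapted to team policies in~\cite{source}, where the inequality of Theorem~\ref{thm:sur} appears as Theorems 7 and 10. Pedramfar and Aggarwal~\cite{pedramfar} study inequalities of this form in general.

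More recently, \cite{multinoulli} treated partition constraints with larger budgets, and~\cite{fu} improved the ratio for weakly submodular objectives over matroids. The online results of both papers concern a centralized learner.

\subsection{Multi-Agent Online Submodular Maximization}

Xu et al.~\cite{xu} obtained the ratio $1/(1+c)$ by a sequential greedy method. Zhang et al.~\cite{iclr} reached $(1-e^{-c})/c$ on connected graphs, and the analysis of~\cite{source} follows their consensus approach. Liu et al.~\cite{liu} prove dynamic $1/2$-regret bounds for open systems of agents. Wan et al.~\cite{wan} reduce decentralized maximization of sums of continuous DR-submodular functions to decentralized convex optimization, with a consensus bound required of the base algorithm. We know of no proof of the \SPL{} theorem other than the original one.

\subsection{Quadratic Potentials in Distributed Optimization}

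Telescoping a squared distance to a moving comparator is due to Zinkevich~\cite{zinkevich}. Summing such distances over all agents is standard, usually alongside a separate consensus bound~\cite{nop,sj}. The decrease of variance under averaging is the basis of~\cite{noot}, and retaining this decrease in the distance recursion is a known device in distributed convex optimization; see, for example,~\cite{sn}. We do not claim these devices as new. Our observation is that, for \SPL, the decrease pays both for evaluating gradients at different copies and for drawing actions from different copies, at the required rate.

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

\textbf{1) and 2):} Let $h$ be any real set function and put $H(x)\triangleq\E_{A\sim x}h(A)$. The law of $A\setminus\V_i$ does not depend on block $i$ of $x$, and conditioning on $A\cap\V_i$ gives
\[
H(x)=\E\,h(A\setminus\V_i)+\sum_{v\in\V_i}x_v\,\E\,h(v|A\setminus\V_i).
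\]
Hence $\partial_vH(x)=\E\,h(v|A\setminus\V_i)$, and $h=f$ gives 1). Moreover, if the marginals of $h$ lie in $[-M,M]$, then so do the partial derivatives of $H$, and $H$ is $M$-Lipschitz in $\|\cdot\|_1$ on the convex set $\K$. This applies to $h=f$. It also applies to $h(A)=f(v|A\setminus\V_i)$, whose values lie in $[0,M]$ and whose extension is $\partial_vF$. This proves 2).

\medskip\noindent\textbf{3):} Fix a feasible set $A$, and put $m_v\triangleq f(v|A\setminus\V_i)\ge0$ for each $i$ and $v\in\V_i$. We first show that
\begin{equation}\label{eq:exchange}
m(S\setminus A)\ge\mu f(S|A)-(\lambda-\mu)f(A).
\end{equation}

In classes (a) and (b) we have $\lambda=\mu$. List $S\setminus A$ as $s_1,\dots,s_k$. Then $m_{s_j}\ge\mu f(s_j|A\cup\{s_1,\dots,s_{j-1}\})$, and these bounds add up to~\eqref{eq:exchange}.

In class (c), note that $m(A\cap\V_i)=f(A)-f(A\setminus\V_i)$, because $|A\cap\V_i|\le1$. For $v\in\V_i\setminus A$, the $\gamma$-condition for the pair $A\setminus\V_i\subseteq A\cup\{v\}$ therefore reads
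\[
m_v+m(A\cap\V_i)\ge\gamma\big(f(v|A)+m(A\cap\V_i)\big).
\]
Sum this over $v\in S\setminus A$. These elements lie in different blocks, so
\[
m(S\setminus A)\ge\gamma\sum_{v\in S\setminus A}f(v|A)-(1-\gamma)m(A)\ge\gamma^2f(S|A)-(1-\gamma)\beta f(A).
\]
The last step uses the $\gamma$-condition for $A\subseteq A\cup S$ and the $\beta$-condition for $\emptyset\subseteq A$. This proves~\eqref{eq:exchange}.

In all three classes, $\mu\ell=\ell$, and $f(v|B)\ge\ell_v$ whenever $v\notin B$. Thus $m(S\cap A)\ge\ell(S\cap A)$ and $f(S\cup A)\ge f(S)+\ell(A\setminus S)$. Together with~\eqref{eq:exchange}, these give
\[
m(S)\ge\mu f(S)-\lambda f(A)+\ell(A).
\]
Take the expectation over $A\sim x$ and use 1). \qed

\section{Proof of Theorem~\ref{thm:sur}}\label{app:sur}

Since $w'=\lambda w$, part 3) of Theorem~\ref{thm:ext} at the point $zx$ gives
\[
w(z)\langle\nabla F(zx),\one_S-x\rangle\ge\mu w(z)f(S)+zw(z)\langle\ell,x\rangle-\frac{\mathrm{d}}{\mathrm{d}z}\big[w(z)F(zx)\big].
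\]
Integrate over $[0,1]$. The derivative integrates to $F(x)$, because $w(1)=1$ and $F(0)=0$. The middle term integrates to $\langle\ell,x\rangle/e$, because either $\ell=0$, or $\lambda=1$ and $\int_0^1ze^{z-1}\dz=1/e$. Adding $\langle\ell,\one_S-x\rangle/e$ to both sides yields
\[
\langle g(x),\one_S-x\rangle\ge\mu\bar wf(S)+\ell(S)/e-F(x).
\]
In classes (b) and (c), $\mu\bar w=\rho$ and $\ell=0$. In class (a), $\mu\bar w=1-1/e$ and $\ell(S)\ge(1-c)\sum_{v\in S}f(\{v\})\ge(1-c)f(S)$, so the first two terms total at least $(1-c/e)f(S)$. \qed

\section{Convergence Analysis of \texorpdfstring{\SPL}{MA-SPL}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U_t\in\K^n$ have every row equal to $\one_{A_t^*}$. The potential is $\Phi_t\triangleq\|X_t-U_t\|^2$.

Fix a round $t$ and drop its index. Write $X^+$ for $X_{t+1}$, and $\E_t$ for expectation given the earlier rounds, $f_t$ and $A_t^*$. Let $\bar x\in\K$ be the mean of the rows of $X$, let $\bar X$ have every row equal to $\bar x$, and let $Y\triangleq X-\bar X$ be the disagreement.

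\medskip\noindent\textbf{Step 1: Disagreement costs a linear term.}
Let $y\in\K$ take block $i$ from $x^i$ for each $i$, so that $\|y-\bar x\|_1\le\|Y\|_1$. The policy actually played is coordinatewise at least $y$. By parts 1) and 2) of Theorem~\ref{thm:ext}, the expected reward is at least $F(y)\ge F(\bar x)-M\|Y\|_1$. Theorem~\ref{thm:sur} then gives
\[
\E_t\,r\le\langle g(\bar x),\one_{A^*}-\bar x\rangle+M\|Y\|_1.
\]
For $v\in\V_i$, part 1) gives $\E_tD_{iv}=g_v(x^i)$. By part 2) and $\bar w\le1$, this differs from $g_v(\bar x)$ by at most $M\|x^i-\bar x\|_1$. Each block of $\one_{A^*}-\bar x$ has $\|\cdot\|_1$-norm at most $2$, so the inner product above is at most $\E_t\langle D,U-\bar X\rangle+2M\|Y\|_1$. Since $\|Y\|_1\le\sqrt{n\kappa}\,\|Y\|$,
\begin{equation}\label{eq:cost}
\E_t\,r\le\E_t\langle D,U-\bar X\rangle+3M\sqrt{n\kappa}\,\|Y\|.
\end{equation}

\medskip\noindent\textbf{Step 2: Averaging returns a quadratic term.}
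The columns of $Y$ and of $WY$ sum to zero, while those of $\bar X-U$ are constant. Hence $Y$ and $WY$ are both orthogonal to $\bar X-U$. Also $WX=\bar X+WY$, and projection onto $\K^n$ does not increase the distance to $U$. Therefore
\begin{align*}
\|X^+-U\|^2&\le\|(\bar X-U)+(WY+\eta D)\|^2\\
&=\Phi-\|Y\|^2-2\eta\langle D,U-\bar X\rangle+\|WY+\eta D\|^2.
\end{align*}
Assumption~\ref{ass} gives $\|WY\|\le\tau\|Y\|$. The matrix $D$ has at most $\kappa$ nonzero entries. They lie in $[0,M]$, since $\bar w\le1$ always and $\bar w+1/e=1$ in class (a). By convexity of the square,
\[
\|WY+\eta D\|^2\le\big(\tau\|Y\|+\eta M\sqrt\kappa\big)^2\le\tau\|Y\|^2+\frac{\eta^2\kappa M^2}{1-\tau}.
\]
Consequently,
\begin{equation}\label{eq:gain}
2\eta\langle D,U-\bar X\rangle\le\Phi-\|X^+-U\|^2-(1-\tau)\|Y\|^2+\frac{\eta^2\kappa M^2}{1-\tau}.
\end{equation}

\medskip\noindent\textbf{Step 3: Complete the square and sum.}
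Whatever the value of $\|Y\|$,
\[
6\eta M\sqrt{n\kappa}\,\|Y\|-(1-\tau)\|Y\|^2\le\frac{9\eta^2n\kappa M^2}{1-\tau}.
\]
So $Y$ disappears when we combine~\eqref{eq:cost} and~\eqref{eq:gain}:
\begin{equation}\label{eq:round}
\E_t\,r_t\le\frac{\Phi_t-\E_t\|X_{t+1}-U_t\|^2}{2\eta_t}+\frac{5n\kappa M^2}{1-\tau}\,\eta_t.
\end{equation}
Set $A_{T+1}^*\triangleq A_T^*$. All entries of $X_t$ and $U_t$ lie in $[0,1]$, and $U_{t+1}$ differs from $U_t$ in $n|A_{t+1}^*\triangle A_t^*|$ entries. Hence
\[
\|X_{t+1}-U_t\|^2\ge\Phi_{t+1}-n|A_{t+1}^*\triangle A_t^*|
\qquad\text{and}\qquad
0\le\Phi_t\le\|X_t\|_1+\|U_t\|_1\le2n^2.
\]
As the steps are nonincreasing, $\sum_t|A_{t+1}^*\triangle A_t^*|/\eta_t\le P_T/\eta_T$ and
\[
\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{\eta_t}\le\frac{\Phi_1}{\eta_1}+\sum_{t=2}^T\Phi_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{2n^2}{\eta_T}.
\]
Summing~\eqref{eq:round} and taking expectations proves~\eqref{eq:main}. The last claim follows by substituting $\eta$ and using $2n+\E P_T\le(2n+1)P$.
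\end{proof}

\begin{remark}[Why the potential counts every copy]\label{rem:copies}
The proof of~\cite[Lemma 10]{source} measures only each agent's own block, and asserts that averaging does not increase the resulting sum of squared distances (its third term). This can fail. Take two agents with one action each, $f_t(S)=|S|$, all weights $1/2$ and a constant step $0<\eta\le1/2$. After one round, each agent gives its own action probability $1/2+\eta$, and the other agent's copy is $1/2$. Averaging moves the own entry to $1/2+\eta/2$, which is farther from the optimum $1$. In later rounds the own entry remains at least the copy, so averaging never makes up this increase. Our proof does not use that assertion, and it confirms the theorem.
\end{remark}

\section{Limitations}

As in~\cite{source}, the tuned step size uses $\tau$ and a bound on the path length, and the weight $w$ uses $\alpha$ or $(\gamma,\beta)$ in the weakly submodular classes. We do not revisit the separate parameter-free algorithm \texttt{MA-MPL} from Appendix B of that paper.

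\end{document}
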